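\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cY{\mathcal{Y}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\hL{\widehat{\Lambda}}
\def\hz{\widehat{\zeta}}
\def\one{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Mutual information and Bayesian inference for Poisson channels: optimal conditions for differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under an $X\log X$ condition on the input, the derivatives of the mutual information of a Poisson channel with respect to the scale parameter and the dark current are known in terms of the conditional mean estimator. We remove this condition. For any locally integrable input on a $\sigma$-finite Borel space, either the mutual information is infinite for all positive parameters, or it is continuously differentiable and both formulas hold. For a finite reference measure and positive parameters, we then compute the derivatives of every order $k$ under an explicit moment condition. Examples show that, for each $k\geq2$, this moment cannot be replaced by one of slower growth.
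\end{abstract}

\section{Introduction}

For additive Gaussian channels, Guo, Shamai and Verd\'u \cite{GSV05} proved that the derivative of the mutual information with respect to the signal-to-noise ratio is half the minimum mean square error. Zakai \cite{Zakai} obtained this on an abstract Wiener space by Malliavin calculus. The Poisson counterpart was found in \cite{GSV08}. R\'eveillac \cite{Rev} proved it for Poisson channels on a general measure space, by writing the conditional mean estimator in terms of the discrete Malliavin gradient of the likelihood ratio. In this paper we determine exactly when his result holds, and we extend it to derivatives of higher order.

Let $X=(X_s)_{s\in S}$ be a non-negative random field on a measure space $(S,\nu)$; it is denoted by $\dot X$ in \cite{Rev}. Given $X$, the output $Y$ is a Poisson process with intensity $\Lambda_s\,\nu(ds)$, where $\Lambda_s:=\lambda+\alpha X_s$. Here $\alpha$ is the scale parameter and $\lambda$ is the dark current. Write $\cY:=\sigma(Y)$, $\hL_s:=\E[\Lambda_s|\cY]$ and $I(\alpha,\lambda):=I(X;Y)$. With $\psi_\lambda(u):=(u-\lambda)\log u$, the formulas of \cite{GSV08} and \cite[Theorem V.3]{Rev} are
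\begin{align}
\frac{\partial I}{\partial\alpha}&=\frac1\alpha\,\E\int_S\Big(\E[\psi_\lambda(\Lambda_s)|\cY]-\psi_\lambda(\hL_s)\Big)\nu(ds),\label{da}\\
\frac{\partial I}{\partial\lambda}&=\E\int_S\Big(\E[\log\Lambda_s|\cY]-\log\hL_s\Big)\nu(ds).\label{dl}
\end{align}
(We have inserted conditional expectations so that each integrand has a constant sign. The statement in \cite{Rev} omits the term $\lambda$ from $\hL$, but the proof includes it.) The proof in \cite{Rev} uses a density of $Y$ with respect to a fixed Poisson law, and assumes that
\begin{equation}\label{old}
\E\int_S\big(X_s+|X_s\log X_s|\big)\,\nu(ds)<\infty .
\end{equation}

These formulas have since been developed in several directions. Atar and Weissman \cite{AW} recognized \eqref{da} at $\lambda=0$ as a minimum mean loss and extended it to mismatched estimation; their inputs on $[0,T]$ have paths bounded between positive constants. Vector Poisson channels are treated in \cite{WRC}, L\'evy channels in \cite{JVW1}, and causal estimation in semimartingale channels in \cite{JVW2}. For Poissonized channels with a finite input alphabet, second derivatives are computed by Kireeva and Mourrat \cite{KM}, and higher ones by Gorle and Weissman \cite{GW}. For the scalar Gaussian channel, Wu and Verd\'u \cite{WV} showed that finiteness of the mutual information is enough for the first-order formula, and the minimum mean square error is smooth at positive signal-to-noise ratio \cite{GWSV}. To our knowledge, optimal hypotheses for general Poisson channels were not known at any order.

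We prove three results. Throughout, $S$ is a standard Borel space, $\nu$ is $\sigma$-finite, and $X$ is almost surely locally integrable (Definition \ref{def:input}), which only says that the output is locally finite.

\begin{itemize}
\item[1)] Either $I=\infty$ on all of $(0,\infty)^2$, or $I$ is of class $C^1$ there and \eqref{da}--\eqref{dl} hold (Theorem \ref{th:first}). Thus \eqref{old} is replaced by a necessary and sufficient condition, namely finiteness of $I$ at one point. The same dichotomy holds for \eqref{da} on the half-line $\lambda=0$.
\item[2)] Let $\nu(S)<\infty$ and put
\begin{equation}\label{W}
A:=1+\int_S(1+X)\,d\nu,\qquad V:=1+\int_S(1+X)\log(e+X)\,d\nu,\qquad W_k:=A^{(k-1)/2}\,V.
\end{equation}
If $\E[W_k]<\infty$, then $I$ is of class $C^k$ on $(0,\infty)^2$, and its derivatives are given by an explicit formula involving conditional means (Theorem \ref{th:high}). For $k=1$ this condition is \eqref{old}.
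\item[3)] For each $k\geq2$ and each function $G(u)=o(u)$, there is an input on $[0,1]$ with $\E[W_{k-1}]<\infty$ and $\E[G(W_k)]<\infty$ for which $\partial^kI/\partial\alpha^k$ does not exist at $\alpha=1$ (Theorem \ref{th:sharp}). In particular the conclusion $C^1$ in 1) cannot be improved to $C^2$, even under \eqref{old}.
\end{itemize}

In the generality of 1), outputs with different parameters may be mutually singular, and $X_s$ may have infinite mean. One therefore cannot differentiate a likelihood ratio. Instead we bound the Bayesian risks by $I$ itself, and deduce the continuity of the risks from that of $I$. The mixed Gaussian-Poisson and normal martingale channels of \cite[Section VI]{Rev} are not considered here.

Section \ref{s:N} describes the finiteness condition for the channel on $\mathbb N$. Section \ref{s:space} collects tools on the Poisson space, and Section \ref{s:cme} treats the conditional mean estimator without a reference law. Result 1) is proved in Section \ref{s:first}, and results 2) and 3) in Section \ref{s:high}. Two auxiliary lemmas are proved in the Appendix.

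\section{The scalar Poisson channel}\label{s:N}

Let $X\geq0$ be a random variable, let $\alpha>0$ and $\lambda\geq0$, and let $Y\in\mathbb N$ be conditionally Poisson with mean $\Lambda=\lambda+\alpha X$. The relative entropy between the Poisson laws with means $u$ and $c$ is
$$\ell(u,c):=u\log(u/c)-u+c,$$
with $\ell(0,c)=c$, and $\ell(u,0)=\infty$ for $u>0$. This function is convex, lower semicontinuous and homogeneous of degree one on $[0,\infty)^2$. We write $H$ for the Shannon entropy.

\begin{lemma}\label{l:scalar}
We have $I(X;Y)<\infty$ if and only if $H(\lfloor\sqrt X\rfloor)<\infty$.
\end{lemma}
\begin{proof}
Let $U:=\lfloor\sqrt X\rfloor$ and $c:=\lambda+\alpha(U+1)^2$. Since $\ell(\Lambda,c)\leq(\Lambda-c)^2/c\leq4\alpha$,
$$I(X;Y)\leq H(U)+I(X;Y|U)\leq H(U)+\E[\ell(\Lambda,c)]\leq H(U)+4\alpha.$$
Conversely, let $U':=\lfloor\sqrt{Y/\alpha}\rfloor$. We have $\E[(\sqrt Y-\sqrt\Lambda)^2]\leq1$ and $|\sqrt{\Lambda/\alpha}-\sqrt X|\leq\sqrt{\lambda/\alpha}$. So the integer $U-U'$ has a finite second moment, hence finite entropy. Finally $H(U)=I(U;Y)+H(U|Y)\leq I(X;Y)+H(U-U')$.
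\end{proof}

\begin{remark}
By Lemma \ref{l:scalar} and Theorem \ref{th:first}, the scalar versions of \eqref{da}--\eqref{dl} hold as soon as $\E[\log(1+X)]<\infty$.
\end{remark}

\section{Tools on the Poisson space}\label{s:space}

Fix Borel sets $S_n\uparrow S$ with $\nu(S_n)<\infty$. Atoms are allowed, so scalar and vector channels are included. Let $\Omega_S$ be the space of counting measures on $S$ that are finite on each $S_n$. The Malliavin derivative is $D_sF(y):=F(y+\delta_s)-F(y)$.

We refer to \cite{LP} for thinning, superposition and the next two facts. If $N$ is a Poisson process with intensity $h\,d\nu$, the Mecke formula states that
\begin{equation}\label{mecke}
\E\int_Sf(s,N-\delta_s)\,N(ds)=\E\int_Sf(s,N)\,h_s\,\nu(ds)
\end{equation}
for measurable $f\geq0$. If $\nu(S)$ and $\int h\,d\nu$ are finite, the law of $N$ has density
\begin{equation}\label{dens}
y\longmapsto\exp\Big(\int_S(1-h)\,d\nu\Big)\prod_{z\in y}h_z
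\end{equation}
with respect to the Poisson law $\P_S$ of intensity $\nu$. Points are counted with multiplicity. Expectation under $\P_S$ is written $\E_0$.

\begin{definition}\label{def:input}
An input is a random element $X$ of a standard Borel space, together with a measurable map $(x,s)\mapsto x_s\in[0,\infty)$, such that $\int_{S_n}X\,d\nu<\infty$ almost surely for every $n$.
\end{definition}

Put $\Theta:=(0,\infty)^2$ and $\Theta_0:=(0,\infty)\times\{0\}$. For $\theta=(\alpha,\lambda)\in\Theta\cup\Theta_0$ we write $Y_\theta$, or simply $Y$, for the output. We use three standard constructions.

\emph{Degradation.} Write $\theta'\preceq\theta$ if $\alpha'\leq\alpha$ and $\alpha'\lambda\leq\alpha\lambda'$. Keep each point of $Y_\theta$ with probability $\alpha'/\alpha$, and add an independent Poisson process of intensity $(\lambda'-\lambda\alpha'/\alpha)\nu$. This gives a Markov chain $X\to Y_\theta\to Y_{\theta'}$.

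\emph{Coupling.} Take a Poisson process on $S\times\mathbb R_+$ with intensity $\nu(ds)\,du$, independent of $X$, and project on $S$ the points below the graph of the intensity. Two outputs $Y,Y'$ built in this way from intensities $\Lambda,\Lambda'$ satisfy
\begin{equation}\label{couple}
\P(Y\neq Y')\leq\E\int_S|\Lambda-\Lambda'|\,d\nu .
\end{equation}

\emph{Discretization.} Fix finite partitions $\cP_n$ of $S_n$ such that each cell of $\cP_n$ is a union of cells of $\cP_{n+1}$, and all the cells together generate the Borel sets. Put $Y^n:=(Y(B))_{B\in\cP_n}$. Then $\sigma(Y^n)$ increases to $\cY$.

\section{Conditional mean estimators without a reference law}\label{s:cme}

\subsection{General facts on information and Bayesian risk}

We use the chain rule, the data processing inequality, Pinsker's inequality and the following standard facts \cite{PW}. Mutual information is lower semicontinuous under convergence in total variation. It is continuous along increasing sequences of observed $\sigma$-fields. For every kernel $Q$, the information $I(X;Y|U)$ is at most the expected relative entropy of the law of $Y$ given $(X,U)$ with respect to $Q(\cdot|U)$.

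The Bregman divergence of a smooth convex function $\varphi$ is
$$B_\varphi(u,c):=\varphi(u)-\varphi(c)-\varphi'(c)(u-c)=\int_c^u(u-t)\varphi''(t)\,dt .$$
It is linear and monotone in $\varphi''$. The function $\eta(u):=u\log u$ gives $\ell$, and $-\log$ gives
$$\kappa(u,c):=u/c-1-\log(u/c).$$
Hence, for $\lambda>0$, we have $B_{\psi_\lambda}=\ell+\lambda\kappa$ and
\begin{equation}\label{kl}
\lambda\kappa\leq\ell\quad\text{on }[\lambda,\infty)^2 .
\end{equation}
If $\widehat Z:=\E[Z|\mathcal G]$ is finite and $c$ is $\mathcal G$-measurable, expanding the definition gives the identity in $[0,\infty]$
\begin{equation}\label{pyth}
\E[B_\varphi(Z,c)|\mathcal G]=\E[B_\varphi(Z,\widehat Z)|\mathcal G]+B_\varphi(\widehat Z,c).
\end{equation}
The first term on the right equals $\E[\varphi(Z)|\mathcal G]-\varphi(\widehat Z)$. For $\ell$ these statements remain true when some arguments vanish; compare \cite[Lemma 2.2]{AW}.

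\begin{lemma}\label{l:side}
Let $U$ be conditionally independent of $Y$ given $X$, and let $c_s\in[0,\infty)$ be a measurable function of $(U,s)$. Then
$$I(X;(U,Y))\leq I(X;U)+\E\int_S\ell(\Lambda,c)\,d\nu .$$
\end{lemma}
\begin{proof}
Assume the right side is finite. Since $\ell(u,c)\geq c/2-u\log2$, the field $c$ is almost surely integrable on each $S_n$. Compare $Y^n$ with independent Poisson variables of means $\int_Bc\,d\nu$. By convexity and homogeneity of $\ell$,
$$I(X;Y^n|U)\leq\E\sum_{B\in\cP_n}\ell\Big(\int_B\Lambda\,d\nu,\int_Bc\,d\nu\Big)\leq\E\int_S\ell(\Lambda,c)\,d\nu.$$
Add $I(X;U)$ and let $n\to\infty$.
\end{proof}

\subsection{General Poisson channels}

We define $\hL_s:=\int(\lambda+\alpha x_s)\,\mu_{X|Y}(dx)$, where $\mu_{X|Y}$ is the posterior law. When $I(\theta)<\infty$, let $\imath$ be the logarithm of the density of the law of $(X,Y)$ with respect to the product $\mu_X\times\mu_Y$ of its marginals. The next statement takes the place of \cite[Proposition IV.4 and Lemma V.1]{Rev}. It rests on the classical fact that $\hL$ is the Papangelou intensity of the Cox process $Y$.

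\begin{prop}\label{p:cme}
Let $X$ be any input and $\theta\in\Theta\cup\Theta_0$.
\begin{itemize}
\item[i)] For all integers $r\geq1$ and $j\geq0$, we have $\E[\one_{\{Y(S_r)=j\}}\int_{S_r}\Lambda\,d\nu]\leq j+1$. In particular $\hL$ is finite $\P\otimes\nu$-almost everywhere.
\item[ii)] If $\lambda>0$ and $I(\theta)<\infty$, then $D_s\imath(X,Y)=\log(\Lambda_s/\hL_s)$ holds $\P\otimes\nu$-almost everywhere.
\end{itemize}
\end{prop}
\begin{proof}
By \eqref{mecke} applied given $X$, the expectation in i) equals $(j+1)\P(Y(S_r)=j+1)$.

Averaging \eqref{mecke} over $X$ shows that it holds for $Y$ with $\hL$ in place of $h$. Write $\bar\E$ for expectation under $\mu_X\times\mu_Y$. For $f\geq0$,
\begin{align*}
\bar\E\int_Sf(s,X,Y)e^{\imath(X,Y)}\Lambda_s\,\nu(ds)
&=\E\int_Sf(s,X,Y-\delta_s)\,Y(ds)\\
&=\bar\E\int_Sf(s,X,Y-\delta_s)e^{\imath(X,Y)}\,Y(ds)\\
&=\bar\E\int_Sf(s,X,Y)e^{\imath(X,Y+\delta_s)}\hL_s\,\nu(ds).
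\end{align*}
Thus $e^{\imath(X,Y)}\Lambda_s=e^{\imath(X,Y+\delta_s)}\hL_s$ almost everywhere. Since $\imath(X,Y)$ is finite under the joint law, ii) follows.
\end{proof}

By i), the Bayesian risks
$$\cR(\theta):=\E\int_S\ell(\Lambda,\hL)\,d\nu\quad(\lambda\geq0),\qquad\cK(\theta):=\E\int_S\kappa(\Lambda,\hL)\,d\nu\quad(\lambda>0)$$
are well defined in $[0,\infty]$ for every input. Relations \eqref{da}--\eqref{dl} are the same as
\begin{equation}\label{grad}
\alpha\,\partial_\alpha I=\cR+\lambda\cK,\qquad\partial_\lambda I=-\cK .
\end{equation}

\section{Mutual information and conditional mean estimation: first derivatives}\label{s:first}

We begin with the known bounded case. We include its proof because the computation is used again in Section \ref{s:high}. For $v=(a,b)\in\mathbb R^2$ put $\partial_v:=a\partial_\alpha+b\partial_\lambda$ and $w_s:=aX_s+b$.

\begin{prop}\label{p:bdd}
Assume that $\nu(S)<\infty$ and that $X$ is bounded. Then $I$ is $C^\infty$ on $\Theta$ and satisfies \eqref{grad}. For $\theta\in\Theta\cup\Theta_0$ and $0<t<1$,
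\begin{equation}\label{ray}
I(\theta)-I(t\theta)=\int_t^1\cR(u\theta)\,\frac{du}u\geq(1-t)\,\cR(\theta).
\end{equation}
\end{prop}
\begin{proof}
Let $L(y,x)$ be the density \eqref{dens} for $h=\lambda+\alpha x$, and let $m:=\int L\,d\mu_X$. Then $\imath=\log(L/m)$ and
\begin{equation}\label{ILm}
I=\int\E_0[\eta(L)]\,d\mu_X-\E_0[\eta(m)].
\end{equation}
On compact subsets of $\Theta$, the functions $L$, $1/L$, $m$, $1/m$ and each of their derivatives in $\theta$ have bounds of the form $C^{1+y(S)}$. Such bounds are $\P_S$-integrable, so we may differentiate under the integrals any number of times.

We have $\partial_vL=L\zeta_1$, where $\zeta_1:=\int(w/\Lambda)\,dy-\int w\,d\nu$. If $|F(y)|\leq C^{1+y(S)}$, then \eqref{mecke} gives, for each $x$, the usual perturbation formula (see \cite{Last})
\begin{equation}\label{pert}
\E_0[F\,\partial_vL]=\E_0\Big[L\int_Sw_s\,D_sF\,\nu(ds)\Big].
\end{equation}
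Consequently
\begin{equation}\label{first}
\partial_vI=\E[\imath\,\zeta_1]=\E\int_Sw\log\frac{\Lambda}{\hL}\,d\nu=\frac a\alpha(\cR+\lambda\cK)-b\,\cK .
\end{equation}
The last equality uses $w=(a/\alpha)(\Lambda-\lambda)+b$ and $\E[\Lambda|\cY]=\hL$. This proves \eqref{grad}, and also the equality in \eqref{ray} for $\lambda>0$.

Now let $\lambda\downarrow0$. By data processing, \eqref{couple} and lower semicontinuity, $I(\alpha,\lambda)\to I(\alpha,0)$. By \eqref{couple} and Lemma \ref{l:cond}, the risk $\cR=\E\int(\eta(\Lambda)-\eta(\hL))\,d\nu$ also converges, and it stays locally bounded. So the equality extends to $\Theta_0$.

For the inequality we use the thinning argument of \cite[Section 5.1]{AW}. By homogeneity, $\cR(u\theta)/u=\E\int\ell(\Lambda,\E[\Lambda|Y_{u\theta}])\,d\nu$. This is non-increasing in $u$, by degradation and \eqref{pyth}.
\end{proof}

From now on $X$ is an arbitrary input. Choose constants $c_n$ such that the events $E_n:=\{\int_{S_n}X\,d\nu\leq c_n\}$ have probability at least $1-2^{-n}$. Let $X^n_s$ be the $\nu$-average of $X$ over the cell of $\cP_n$ containing $s$, with $X^n:=0$ on null cells and outside $S_n$. Put
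$$\Lambda^n:=\lambda+\alpha X^n,\qquad\hL^n:=\frac{\E[\one_{E_n}\Lambda^n|Y^n]}{\P(E_n|Y^n)},$$
with $\hL^n:=\lambda$ if the denominator vanishes. Under $\P(\cdot|E_n)$, the pair $(X^n,Y^n)$ is a Poisson channel on the finite set $\cP_n$ with a bounded input. Its mutual information and risks, multiplied by $\P(E_n)$, are
$$I_n:=\P(E_n)\,I(X;Y^n|E_n),\qquad\cR_n:=\E\Big[\one_{E_n}\int_{S_n}\ell(\Lambda^n,\hL^n)\,d\nu\Big],$$
and the analogous quantity $\cK_n$. They satisfy \eqref{grad} and \eqref{ray}.

\begin{lemma}\label{l:approx}
Let $\theta\in\Theta\cup\Theta_0$. Then $I_n(\theta)\leq I(\theta)$ and $I_n(\theta)\to I(\theta)$. Moreover $(\Lambda^n,\hL^n)\to(\Lambda,\hL)$ in $\P\otimes\nu$-measure over each $S_r$.
\end{lemma}
\begin{proof}
Since $E_n$ is determined by $X$, we have $I(X;Y)\geq I(X;Y|\one_{E_n})\geq I_n$. For $n\geq r$ we have $I_n\geq\P(E_n)I(X;Y^r|E_n)$. Lower semicontinuity gives $\liminf I_n\geq I(X;Y^r)$, and the right side increases to $I(X;Y)$.

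Fix $r$ and $j$. The event $F:=\{Y(S_r)=j\}$ belongs to $\sigma(Y^n)$ for $n\geq r$. Martingale convergence on $S_r$ shows that $\int_{S_r}|\one_{E_n}\Lambda^n-\Lambda|\,d\nu\to0$ almost surely. This integral is at most $2\int_{S_r}\Lambda\,d\nu$, which is integrable on $F$ by Proposition \ref{p:cme}. Hence $\one_{E_n}\Lambda^n\to\Lambda$ in $L^1(F\times S_r)$.

Conditional expectation is a contraction, so martingale convergence along $\sigma(Y^n)$ gives $\E[\one_{E_n}\Lambda^n|Y^n]\to\hL$ in the same space. Finally $\P(E_n|Y^n)\to1$ in $L^1$, and the events $F$ cover the probability space as $j$ varies.
\end{proof}

\begin{lemma}\label{l:dich}
We have $\cR\leq\liminf\cR_n$ and $\cR_n\leq I$. On each of the sets $\Theta$ and $\Theta_0$, the function $I$ is either identically infinite, or finite and continuous.
\end{lemma}
\begin{proof}
The first inequality follows from Lemma \ref{l:approx} and Fatou's lemma. Letting $t\downarrow0$ in \eqref{ray} gives $\cR_n\leq I_n\leq I$. By \eqref{kl} and \eqref{grad}, on $\Theta$,
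$$0\leq\alpha\,\partial_\alpha I_n\leq2I_n,\qquad0\leq-\lambda\,\partial_\lambda I_n\leq I_n .$$
Integrating and letting $n\to\infty$, we obtain
$$I(\alpha',\lambda')\leq\max(1,\alpha'/\alpha)^2\,\max(1,\lambda/\lambda')\,I(\alpha,\lambda).$$
In the same way \eqref{ray} gives $I(\alpha',0)\leq\max(1,\alpha'/\alpha)I(\alpha,0)$. These inequalities hold for all pairs of points, so they give both the dichotomy and the continuity.
\end{proof}

The main step is to pass from the continuity of $I$ to that of the risks.

\begin{prop}\label{p:cont}
If $I$ is finite on $\Theta$, then $\cR$ and $\cK$ are continuous on $\Theta$. If $I$ is finite on $\Theta_0$, then $\alpha\mapsto\cR(\alpha,0)$ is continuous.
\end{prop}
\begin{proof}
Fix $\theta$ in the set considered, and keep $\Lambda=\lambda+\alpha X$ fixed. For $0<\varepsilon<1$ put $\theta^\pm:=(\alpha e^{\pm\varepsilon},\lambda)$ and $\theta^\circ:=(\alpha/e,\lambda)$. Realize the corresponding outputs as a Markov chain $X\to Y^+\to Y^-\to Y^\circ$. Let $\Lambda^+,\Lambda^-,\Lambda^\circ$ be the conditional means of $\Lambda$ given these outputs. Adding later terms of the chain to the conditioning does not change them.

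As functions of $(x,x')$, the losses $\ell(\lambda+\alpha x,\lambda+\alpha x')$ and $\kappa(\lambda+\alpha x,\lambda+\alpha x')$ are Bregman divergences with
\begin{equation}\label{second}
\varphi''(x)=\frac{\alpha^2}{\lambda+\alpha x}\qquad\text{and}\qquad\varphi''(x)=\frac{\alpha^2}{(\lambda+\alpha x)^2}.
\end{equation}
Comparing the first function at $\theta$ and at $\theta^\circ$, and using Lemma \ref{l:dich}, we get
\begin{equation}\label{dom}
\E\int_S\ell(\Lambda,\Lambda^\circ)\,d\nu\leq e^2\,\cR(\theta^\circ)\leq e^2I(\theta^\circ)<\infty .
\end{equation}
We claim that
$$\Gamma_\varepsilon:=\E\int_S\ell(\Lambda^+,\Lambda^-)\,d\nu\longrightarrow0\qquad(\varepsilon\to0).$$

Let $T:=\{s\in S_r:\Lambda^\circ_s\leq r\}$, a random set determined by $Y^\circ$. Two applications of \eqref{pyth} show that the contribution of $S\setminus T$ to $\Gamma_\varepsilon$ is at most $\E\int_{S\setminus T}\ell(\Lambda,\Lambda^\circ)\,d\nu$. On $T$ we have $\E\int_T\Lambda\,d\nu\leq r\nu(S_r)$ and
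$$-1\leq\eta(\Lambda)\leq\ell(\Lambda,\Lambda^\circ)+(1+\log r)\Lambda .$$
So $\eta(\Lambda)$ is integrable there, and by Jensen's inequality so are $\eta(\Lambda^\pm)$. The contribution of $T$ therefore equals $\E\int_T(\eta(\Lambda^+)-\eta(\Lambda^-))\,d\nu$.

For $M\geq1$, let $\eta_M$ equal $\eta$ on $[1/M,M]$ and follow the tangent lines outside this interval. It is $(1+\log M)$-Lipschitz. The remainder $\rho_M:=\eta-\eta_M$ is convex and non-negative, is at most $\ell(\cdot,1)$, and tends to $0$ pointwise as $M\to\infty$. By Jensen's inequality, the contribution of $T$ is at most
$$\E\int_T\rho_M(\Lambda)\,d\nu+(1+\log M)\,\E\int_T|\Lambda^+-\Lambda^-|\,d\nu .$$
The expected relative entropy of $\mu_{X|Y^+}$ with respect to $\mu_{X|Y^-}$ is $I(X;Y^+|Y^-)=I(\theta^+)-I(\theta^-)$. Truncating $\Lambda$ at a level $N$ and using Pinsker's inequality, we find
\begin{align*}
\Gamma_\varepsilon\leq{}&\E\int_{S\setminus T}\ell(\Lambda,\Lambda^\circ)\,d\nu+\E\int_T\rho_M(\Lambda)\,d\nu\\
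&+(1+\log M)\Big(2\,\E\int_T(\Lambda-N)_+\,d\nu+N\nu(S_r)\sqrt{I(\theta^+)-I(\theta^-)}\Big).
\end{align*}
The three expectations depend only on the law of $(X,Y^\circ)$, and not on $\varepsilon$. Let $\varepsilon\to0$, $N\to\infty$, $M\to\infty$ and $r\to\infty$, in this order. The claim follows from Lemma \ref{l:dich}, \eqref{dom} and dominated convergence.

Now put $\widetilde\cR(\theta'):=\E\int\ell(\Lambda,\E[\Lambda|Y_{\theta'}])\,d\nu$, and define $\widetilde\cK$ likewise if $\lambda>0$. By \eqref{pyth}, both are non-increasing for $\preceq$. Every $\theta'$ of the set considered that is close enough to $\theta$ satisfies $\theta^-\preceq\theta'\preceq\theta^+$. For such $\theta'$, \eqref{pyth} and \eqref{kl} give
$$|\widetilde\cR(\theta')-\cR(\theta)|\leq\widetilde\cR(\theta^-)-\widetilde\cR(\theta^+)=\Gamma_\varepsilon,\qquad|\widetilde\cK(\theta')-\cK(\theta)|\leq\Gamma_\varepsilon/\lambda .$$
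Finally, as $\theta'\to\theta$ within that set, the ratios between the functions \eqref{second} at $\theta'$ and at $\theta$ tend to $1$ uniformly in $x$. Hence $\cR(\theta')=(1+o(1))\widetilde\cR(\theta')$, and similarly for $\cK$.
\end{proof}

\begin{theorem}\label{th:first}
Let $X$ be any input in the sense of Definition \ref{def:input}.
\begin{itemize}
\item[i)] If $I$ is finite at one point of $\Theta$, then it is finite and of class $C^1$ on $\Theta$. Relations \eqref{da} and \eqref{dl} then hold on $\Theta$, and $\lambda\cK\leq\cR\leq I$.
\item[ii)] If $I(\alpha,0)$ is finite for one $\alpha>0$, then $I(\cdot,0)$ is finite and of class $C^1$ on $(0,\infty)$, and \eqref{da} holds with $\lambda=0$.
\item[iii)] The hypothesis of i) holds if and only if there are a random element $U$, jointly distributed with $X$, and a measurable function $c_s\in[0,\infty)$ of $(U,s)$ such that
$$I(X;U)<\infty\qquad\text{and}\qquad\E\int_S\ell(1+X,1+c)\,d\nu<\infty .$$
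\end{itemize}
\end{theorem}
\begin{proof}
Let $\theta\in\Theta$ in case i), and $\theta\in\Theta_0$ in case ii). We use an incremental channel, as in \cite{GSV05,GSV08}. For $0<t<1$, the output $Y_\theta$ is the sum of conditionally independent outputs $Y_{t\theta}$ and $Y_{(1-t)\theta}$. Apply Lemma \ref{l:side} to the latter, with $U=Y_{t\theta}$ and $c=(1-t)\E[\Lambda|Y_{t\theta}]$. This gives
$$I(\theta)-I(t\theta)\leq(1-t)\,\cR(t\theta)/t .$$
Together with \eqref{ray} for $I_n$ and Lemma \ref{l:approx}, this yields
$$\limsup_n\cR_n(\theta)\leq\frac{I(\theta)-I(t\theta)}{1-t}\leq\frac{\cR(t\theta)}t .$$
Let $t\uparrow1$. By Proposition \ref{p:cont} and Lemma \ref{l:dich}, we conclude that $\cR_n(\theta)\to\cR(\theta)<\infty$.

Suppose $\lambda>0$. By Lemma \ref{l:approx}, every subsequence has a further subsequence along which the integrands of $\cR_n$ and $\cK_n$ converge almost everywhere to those of $\cR$ and $\cK$. By \eqref{kl}, the first integrand dominates $\lambda$ times the second. Since $\cR_n\to\cR$, the generalized dominated convergence theorem gives $\cK_n(\theta)\to\cK(\theta)$.

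The bounds $\lambda\cK_n\leq\cR_n\leq I$ are locally uniform. We can therefore pass to the limit in \eqref{grad} for $I_n$, integrated along horizontal and vertical segments of $\Theta$, and in the equality of \eqref{ray} on $\Theta_0$. The limiting integrands are continuous by Proposition \ref{p:cont}. This proves i) and ii).

For iii), work at $\theta=(1,1)$. Sufficiency is Lemma \ref{l:side}, with $Y$ chosen conditionally independent of $U$ given $X$. For necessity take $U=Y$ and $c=\E[X|\cY]$, and use $\cR\leq I$.
\end{proof}

\begin{remark}
Taking $U$ constant and $c=0$ in iii) covers all inputs with $\E\int X\log(1+X)\,d\nu<\infty$, and in particular those satisfying \eqref{old}. Taking $U=X$ covers all discrete inputs of finite entropy, however large their values and $\nu(S)$ may be.
\end{remark}

\section{A generalization to derivatives of higher order}\label{s:high}

\subsection{The derivative formula}

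In this section $\nu(S)<\infty$ and $\theta\in\Theta$. For an input with $A<\infty$ and a direction $v$, define random variables $\zeta_j$ by
\begin{equation}\label{gen}
\sum_{j\geq0}\frac{t^j}{j!}\,\zeta_j:=\exp\Big(-t\int_Sw\,d\nu\Big)\prod_{z\in Y}\Big(1+t\,\frac{w_z}{\Lambda_z}\Big).
\end{equation}
Thus $\zeta_0=1$ and $\zeta_j=\partial_v^jL/L$. Put $\hz_j:=\E[\zeta_j|\cY]$ and
$$Q_k(z):=\sum_{\pi:\,|\pi|\geq2}(-1)^{|\pi|}(|\pi|-2)!\prod_{B\in\pi}z_{|B|},$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ and $|\pi|$ is the number of blocks. For example $Q_1=0$, $Q_2=z_1^2$ and $Q_3=3z_1z_2-z_1^3$.

\begin{lemma}\label{l:high}
If $X$ is bounded, then for every $k\geq1$,
\begin{equation}\label{high}
\partial_v^kI=\E\Big[\zeta_{k-1}\int_Sw\log\frac\Lambda{\hL}\,d\nu\Big]+\E\big[Q_k(\zeta)-Q_k(\hz)\big].
\end{equation}
\end{lemma}
\begin{proof}
For $r\geq2$ we have $\eta^{(r)}(u)=(-1)^r(r-2)!\,u^{1-r}$. Fa\`a di Bruno's formula gives
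$$\partial_v^k\eta(L)=L\big((1+\log L)\zeta_k+Q_k(\zeta)\big).$$
Since $\partial_v^jm=m\hz_j$, the same identity holds for $m$ and $\hz$. By \eqref{ILm},
$$\partial_v^kI=\E[\imath\,\zeta_k]+\E[Q_k(\zeta)-Q_k(\hz)].$$
Now write \eqref{pert} at $\theta+tv$, with $F=\imath(x,\cdot)$ frozen at $\theta$. The function $w$ does not depend on $t$. Differentiating $k-1$ times at $t=0$ gives $\E[\imath\,\zeta_k]=\E[\zeta_{k-1}\int w_sD_s\imath\,\nu(ds)]$, and Proposition \ref{p:cme} concludes.
\end{proof}

The last integration by parts replaces $\zeta_k$, of size $A^{k/2}$, by $\zeta_{k-1}$. This is the source of the exponent in \eqref{W}.

\begin{theorem}\label{th:high}
Let $\nu(S)<\infty$ and $k\geq1$, and assume that $\E[W_k]<\infty$. Then $I$ is of class $C^k$ on $\Theta$, and \eqref{high} holds for every $v$. Moreover, for $|v|\leq1$ and $\theta$ in a compact subset of $\Theta$,
\begin{equation}\label{bound}
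|\partial_v^kI(\theta)|\leq C\,\E[W_k],
\end{equation}
where $C$ depends only on $k$ and on the compact set.
\end{theorem}
\begin{proof}
Note that $A^{(k+1)/2}\leq W_k$ and $V\leq W_k$. In particular $I$ is finite, by Theorem \ref{th:first} iii) with $c=0$. Let $J_n$ be the mutual information for the input $X\wedge n$. Fix $|v|\leq1$ and $1\leq j\leq k$, and let $\theta_n\to\theta$ in $\Theta$. We show that $\partial_v^jJ_n(\theta_n)$ converges to the right side of \eqref{high} of order $j$ for $X$ at $\theta$.

A superscript $(n)$ marks the objects attached to $X\wedge n$ and $\theta_n$. Realize all outputs by the coupling of Section \ref{s:space}. Then $\P(Y^{(n)}\neq Y)\to0$, and \eqref{gen} shows that $\zeta_i^{(n)}\to\zeta_i$ in probability. For $1\leq i\leq k$, the variables $|\zeta_i^{(n)}|^{(k+1)/i}$ are uniformly integrable by Lemma \ref{l:mom}. With Lemma \ref{l:cond} we obtain
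\begin{equation}\label{conv}
\zeta_i^{(n)}\to\zeta_i\quad\text{and}\quad\hz_i^{(n)}\to\hz_i\quad\text{in }L^{(k+1)/i}.
\end{equation}
The indices in each monomial of $Q_j$ sum to $j$. So H\"older's inequality gives the convergence of the second term of \eqref{high}.

For the first term, put $\Xi:=\int w\log(\Lambda/\hL)\,d\nu$. We have $|w|\leq C\Lambda$, $\hL\geq\lambda$ and $\Lambda\log(\hL/\Lambda)\leq\hL$. The same inequalities hold for the approximations, so
\begin{equation}\label{Xi}
\Big|w^{(n)}\log\frac{\Lambda^{(n)}}{\hL^{(n)}}\Big|\leq C\Big((1+X)\log(e+X)+\hL^{(n)}\Big).
\end{equation}
Lemma \ref{l:cond}, applied for almost every $s$, and dominated convergence give $\hL^{(n)}\to\hL$ in $L^1(\P\otimes\nu)$. Generalized dominated convergence then gives $\Xi^{(n)}\to\Xi$ in $L^1(\P)$. Moreover \eqref{Xi} yields
\begin{equation}\label{main}
|\zeta_{j-1}^{(n)}\,\Xi^{(n)}|\leq C\,|\zeta_{j-1}^{(n)}|\,V+C\,|\zeta_{j-1}^{(n)}|\,\E[A|Y^{(n)}].
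\end{equation}
The first term on the right is uniformly integrable by Lemma \ref{l:mom}, because $A^{(j-1)/2}V\leq W_k$. By Lemma \ref{l:cond}, $\E[A|Y^{(n)}]$ converges in $L^{(k+1)/2}$. Since $(j-1)+2\leq k+1$, the second term converges in $L^1$ by \eqref{conv} and H\"older's inequality. Hence $\zeta_{j-1}^{(n)}\Xi^{(n)}\to\zeta_{j-1}\Xi$ in $L^1$.

The sequence $\theta_n\to\theta$ was arbitrary, so $\partial_v^jJ_n$ converges locally uniformly on $\Theta$. Every partial derivative of order $j$ is a fixed linear combination of directional derivatives $\partial_v^j$. Thus all partial derivatives of $J_n$ of orders $1$ to $k$ converge locally uniformly.

For $j=1$ the limit is $\E[\Xi]$. It equals $\partial_vI$ by Theorem \ref{th:first} and the last equality of \eqref{first}, which needs only $\E[V]<\infty$. Therefore $I$ is $C^k$ and \eqref{high} holds. The bound \eqref{bound} follows from \eqref{main}, Lemma \ref{l:mom} and H\"older's inequality, with the same exponents as above.
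\end{proof}

\begin{remark}
For inputs on $[0,T]$ with $0\leq X\leq1$, \eqref{bound} gives $|\partial_v^kI|\leq C(1+T)^{(k+1)/2}$, uniformly in the input law. In particular, for large $T$, the gradient of $I/T$ cannot change by a fixed amount over a parameter window of width $o(T^{-1/2})$ inside a compact subset of $\Theta$.
\end{remark}

\subsection{Optimality of the moment condition}

Let $S=[0,1]$ with Lebesgue measure. Our examples are built from Reed--Solomon codes \cite{RS}. Let $d\geq2$ be an integer and $q\geq d$ a prime. Divide $S$ into $q^2$ equal intervals indexed by $\mathbb F_q\times\mathbb F_q$. Draw a polynomial $P$ of degree less than $d$ over $\mathbb F_q$ uniformly. Let $X^{d,q}$ equal $dq$ on the $q$ intervals indexed by the graph of $P$, and $0$ elsewhere.

For this input $A=d+2$, and $V$ is a constant with $d\log q\leq V\leq Cd\log q$. Hence
\begin{equation}\label{Wdq}
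d^{(j+1)/2}\log q\leq W_j\leq C_j\,d^{(j+1)/2}\log q,\qquad j\geq1 .
\end{equation}
Write $I_{d,q}$ for its mutual information, which is at most $H(P)=d\log q$. Put $f_d(\alpha):=\E[\min(N,d)]$, where $N$ is Poisson with mean $\alpha d$.

\begin{lemma}\label{l:RS}
For fixed $d$, we have $I_{d,q}(\alpha,\lambda)/\log q\to f_d(\alpha)$ as $q\to\infty$, uniformly on bounded subsets of $\Theta$.
\end{lemma}
\begin{proof}
Write $Y$ as the sum of $Y':=Y_{(\alpha,0)}$ and independent dark counts. Given $Y$, there are at most $2^{Y(S)}$ possibilities for $Y'$. Hence
$$I(X;Y')-(\alpha d+\lambda)\log2\leq I(X;Y)\leq I(X;Y').$$
The process $Y'$ has $N$ points. The first indices of their intervals are independent, uniform on $\mathbb F_q$, and independent of $P$. If $N'$ distinct indices occur, then $Y'$ reveals exactly the values of $P$ at these $N'$ arguments. By Lagrange interpolation these values have entropy $\min(N',d)\log q$. So $I(X;Y')=\E[\min(N',d)]\log q$. It remains to note that $\E[N-N']\leq(\alpha d)^2/(2q)$.
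\end{proof}

\begin{theorem}\label{th:sharp}
Let $k\geq2$, and let $G:[1,\infty)\to[0,\infty)$ satisfy $G(u)/u\to0$ as $u\to\infty$. There is an input on $[0,1]$ with
$$\E[W_{k-1}]<\infty\qquad\text{and}\qquad\E[G(W_k)]<\infty$$
such that, for every $\lambda>0$, the function $I(\cdot,\lambda)$ is not $k$ times differentiable at $\alpha=1$.
\end{theorem}
\begin{proof}
\emph{Step 1: finite differences.} Let $\xi$ be a standard normal variable. By the central limit theorem and boundedness of second moments,
$$d^{-1/2}\big(f_d(1+u/\sqrt d)-d\big)\longrightarrow g(u):=\E[\min(u+\xi,0)].$$
The function $g$ is negative and tends to $0$ at $+\infty$, so its restriction to $\mathbb Z$ is not a polynomial. Hence, for some $u_0\in\mathbb Z$,
$$\gamma:=\sum_{j=0}^k(-1)^{k-j}\binom kjg(u_0+j)\neq0.$$
Define
$$\Delta_df:=d^{k/2}\sum_{j=0}^k(-1)^{k-j}\binom kjf\Big(1+\frac{u_0+j}{\sqrt d}\Big)$$
for $d\geq d_0$, where $d_0\geq2$ is so large that all the nodes lie in $[1/2,3/2]$. Then $\Delta_df_d=(\gamma+o(1))d^{(k+1)/2}$.

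For any $f$ we have $|\Delta_df|\leq2^kd^{k/2}\sup|f|$, and for smooth $f$ we have $|\Delta_df|\leq\sup_{[1/2,3/2]}|f^{(k)}|$. If $f^{(k)}(1)$ exists, then $\Delta_df\to f^{(k)}(1)$ by Taylor's formula. It is therefore enough to make $\Delta_dI(\cdot,\lambda)$ unbounded in $d$ for every $\lambda>0$.

\emph{Step 2: mixtures.} Our input equals $X^{d_n,q_n}$ with probability $p_n\leq2^{-n}$, for $n\geq1$, and equals $0$ with the remaining probability. Let $J_n$ now denote the mutual information when the components of index greater than $n$ are replaced by $0$. Then $J_0=0$, and each $J_n$ is smooth by Proposition \ref{p:bdd}.

Conditioning on a mixture label lowers the mutual information by an amount between $0$ and the entropy of the label. Let $h$ be the binary entropy. Use the label that tells whether component $n$ was drawn, and then the label that tells which component beyond $n$ was drawn, if any. We obtain, on all of $\Theta$,
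\begin{equation}\label{mix}
|J_n-J_{n-1}-p_nI_{d_n,q_n}|\leq h(p_n),\qquad|I-J_n|\leq\sum_{i>n}\big(p_id_i\log q_i+h(p_i)\big).
\end{equation}

\emph{Step 3: choice of the parameters.} Suppose the components of index less than $n$ have been chosen. Let $b_n$ be the maximum of $|\partial_\alpha^kJ_{n-1}|$ on $[1/2,3/2]\times[1/n,n]$, and put
$$K_n:=4(b_n+n+1)/|\gamma|,\qquad\varepsilon_n:=2^{-n-k}d_{n-1}^{-k/2}.$$
Choose $d=d_n>d_{n-1}$ such that $|\Delta_df_d|\geq|\gamma|d^{(k+1)/2}/2$ and $K_nd^{-1/2}\leq\varepsilon_n/2$. For a prime $q\geq d$, set
$$p:=\frac{K_n}{d^{(k+1)/2}\log q}.$$
As $q\to\infty$ we have $p\to0$. By \eqref{Wdq} and the assumption on $G$, we also have $p\,G(W_k)\to0$, where $W_k$ is evaluated at $X^{d,q}$. By Lemma \ref{l:RS}, the quantity $p|\Delta_dI_{d,q}(\cdot,\lambda)|$ converges, uniformly in $\lambda\leq n$, to a limit of at least $2(b_n+n+1)$.

In view of \eqref{mix}, we can thus choose $q=q_n$, and the corresponding $p=p_n$, such that $p_n\leq2^{-n}$, $h(p_n)\leq\varepsilon_n/2$, $p_nG(W_k)\leq2^{-n}$ and
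$$|\Delta_{d_n}J_n(\cdot,\lambda)|\geq n+1,\qquad\lambda\in[1/n,n].$$

\emph{Step 4: conclusion.} By construction $\E[G(W_k)]<\infty$. By \eqref{Wdq}, component $n$ contributes at most $CK_nd_n^{-1/2}\leq C\varepsilon_n$ to $\E[W_{k-1}]$, which is therefore finite. Since $k\geq2$,
$$p_nd_n\log q_n=K_nd_n^{-(k-1)/2}\leq\varepsilon_n/2.$$
So \eqref{mix} gives $|I-J_n|\leq\sum_{i>n}\varepsilon_i\leq2^{-k}d_n^{-k/2}$. Hence $|\Delta_{d_n}I(\cdot,\lambda)|\geq n$ for all $\lambda\in[1/n,n]$.
\end{proof}

\begin{remark}
The choices $G(u)=u^{1-\delta}$ and $G(u)=u/\log(e+u)$ show that neither a power nor a logarithm can be saved in Theorem \ref{th:high}. This is optimality among moment conditions on $W_k$; an individual input may have a smooth $I$ although $\E[W_k]=\infty$. We do not know the optimal condition for $k\geq2$ when $\nu(S)=\infty$.
\end{remark}

\section{Appendix}

\begin{lemma}\label{l:cond}
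If $\P(Y^{(n)}\neq Y)\to0$ and $F_n\to F$ in $L^p$, where $1\leq p<\infty$, then $\E[F_n|Y^{(n)}]\to\E[F|Y]$ in $L^p$.
\end{lemma}
\begin{proof}
By contraction and density, we may assume that $F_n=F$ and $|F|\leq1$. Write $\E[F|Y]=g(Y)$ with $|g|\leq1$. For measurable $f$ with $|f|\leq1$, we have $\E[(F-g(Y))f(Y)]=0$. Hence
$$|\E[(F-g(Y^{(n)}))f(Y^{(n)})]|\leq4\,\P(Y^{(n)}\neq Y).$$
Taking the supremum over $f$ shows that $\E[F|Y^{(n)}]-g(Y^{(n)})\to0$ in $L^1$. Also $g(Y^{(n)})\to g(Y)$ in $L^1$. All these variables are bounded, so the convergence holds in $L^p$.
\end{proof}

\begin{lemma}\label{l:mom}
Let $\nu(S)<\infty$, $A<\infty$, $j\geq0$ and $p\geq1$. Let $\zeta_j$ be defined by \eqref{gen} for one of the inputs $X$ or $X\wedge n$, with $|v|\leq1$ and $\theta$ in a compact subset of $\Theta$. Then
$$\E[|\zeta_j|^p\,|X]\leq C\,A^{jp/2},$$
where $C$ depends only on $j$, $p$ and the compact set. If $Z\geq0$ is a function of $X$ with $\E[ZA^{jp/2}]<\infty$, then the variables $Z|\zeta_j|^p$ are uniformly integrable as $n$, $v$ and $\theta$ vary.
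\end{lemma}
\begin{proof}
The case $j=0$ is trivial. The function $g:=w/\Lambda$ is bounded by a constant. For small $t$, the logarithm of \eqref{gen} is
$$t\zeta_1+\sum_{r\geq2}\frac{(-1)^{r-1}}r\,t^r\int_Sg^r\,dY .$$
For $r\geq2$ we have $|\int g^r\,dY|\leq C^rY(S)\leq C^rY(S)^{r/2}$. Exponentiating gives $|\zeta_j|\leq C(|\zeta_1|+Y(S)^{1/2})^j$.

Given $X$, the variable $\zeta_1$ is centered, and its cumulant of order $r\geq2$ is $\int g^r\Lambda\,d\nu=O(A)$. Its moment of order $2i$ is a sum of products of at most $i$ such cumulants, so it is $O(A^i)$. The variable $Y(S)$ is conditionally Poisson with mean $O(A)$, so its moment of order $i$ is also $O(A^i)$. This proves the first assertion.

For the second, write $Z|\zeta_j|^p=Z'\chi$, with $Z':=ZA^{jp/2}$ and $\E[\chi^2|X]\leq C$. For each $M$, the variables $Z'\chi\one_{\{Z'\leq M\}}$ are bounded in $L^2$. The remainders have $L^1$ norm at most $\sqrt C\,\E[Z'\one_{\{Z'>M\}}]$, which tends to $0$ as $M\to\infty$.
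\end{proof}

\end{document}
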